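# A SHORT PROOF OF A CORRECTED RELATIVE ERROR BOUND FOR CVAR OPTIMIZATION WITH REGULARLY VARYING RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Senapati, Blanchet, Zhang, and Zwart (2025) state that importance-sampled stochastic gradient descent, with steps proportional to $k^{-\tau}$, minimizes a preconditioned CVaR Lagrangian to relative error $Kn^{-\tau}$, where $K$ does not depend on the risk level. We show that this statement is false as printed, and we give a short proof of a corrected one. The correction projects the quantile variable, together with the decision, onto a convex set. We construct this set for nonnegative, regularly varying risk factors with comparable marginal tails, and for losses that are convex in the decision and convex and nondecreasing in the risk factors. Suppose the rescaled decisions and quantiles are bounded, the sampler obeys a uniform second-moment bound, and the optimal value stays away from zero. Then the expected relative error is at most $Kn^{-\min(\tau,1-\tau)}$. Two examples show that the extra projection cannot be omitted and that the exponent is sharp for $\tau>1/2$.

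## 1 INTRODUCTION

A decision that must withstand rare losses is often modeled by the program

$$\text{minimize } c^Tx\quad\text{subject to}\quad \mathrm{CVaR}_{1-\delta}\{\phi(x,\xi)\}\le 0,$$

where $x\in\mathbb R^m_+$ is the decision, $\xi\in\mathbb R^d$ collects the risk factors, and $\delta$ is small. Plain Monte Carlo sees a tail event about once in $1/\delta$ draws. One would like a method whose sample count stays bounded as $\delta\to0$.

Senapati, Blanchet, Zhang, and Zwart (2025), henceforth SBZZ, rescale the Lagrangian and run stochastic gradient descent (SGD) with importance sampling on the decision and an auxiliary quantile variable $z$. Their Theorem 1 asserts relative error at most $Kn^{-\tau}$ after $n$ steps, for every $\tau\in[0,1)$ and with $K$ independent of $\delta$. Their proof sketch requires the tail probability at every iterate to be $O(\delta)$. Their algorithm does not ensure this, because $z$ is never projected.

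**The theorem as printed is false, so we cannot prove it in that form.** We prove a corrected version, which differs as follows.

1. The pair $(x,z)$ is projected onto a convex set on which the tail probability is $O(\delta)$. Without this step the conclusion fails for every $\tau>0$ (Proposition 1). For the original algorithm we prove the bound on the event that its iterates stay in the good region.
2. The exponent is $\min(\tau,1-\tau)$. This is the printed exponent for $\tau\le1/2$, and it cannot be improved for $\tau>1/2$ (Proposition 2).
3. The bound holds in expectation and $K$ depends on the multiplier, as in the sketch of SBZZ.
4. The hypotheses on the scaling, the sampler and the optimal value are stated in the uniform form in which that sketch uses them. Section 4.1 checks them for the two examples of SBZZ.

The proof consists of one geometric lemma and one recursion. The lemma compares the loss with its values at $d$ fixed points. It treats both examples at once and needs no limiting problem or epi-convergence.

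Several ingredients come from earlier work. The recursion is the standard one for projected subgradient methods (Zinkevich 2003; Nemirovski et al. 2009), on which SBZZ also rely. Our lemma adapts an idea of Blanchet, Zhang, and Zwart (2024), who restrict the decisions so that one event of probability $O(\delta)$ covers all violations, and then sample conditionally on that event. Fairbrother, Turner, and Wallace (2022) use monotonicity of the loss for a related purpose. He et al. (2024) use projection sets in importance-sampled quantile estimation. Lam and Meesena (2026) identify the overshoot of SGD from an unsafe start and prove guarantees from a "safe start" for light tails. We borrow their word, and Proposition 1 rests on the same overshoot.

Section 2 gives the model, Section 3 constructs the convex set, and Section 4 proves the bound. Section 5 contains the counterexamples.

### 1.1 Notation

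We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $\mathbb I$ for indicators, and $\Pi_V$ for Euclidean projection onto $V$. We set $\mathrm{VaR}\{Z\}=\inf\{z:\mathbb P(Z>z)\le\delta\}$ and omit the level $1-\delta$ from VaR and CVaR. Assumptions are imposed for all $\delta$ below some $\delta_1$, and constants never depend on $\delta$.

## 2 ASSUMPTIONS AND RUNNING EXAMPLES

We use the following standard representation.

**Lemma 1** (Rockafellar and Uryasev 2002). For integrable $Z$, the function $z\mapsto z+\delta^{-1}\mathbb E(Z-z)^+$ has minimum $\mathrm{CVaR}\{Z\}$, attained at $z=\mathrm{VaR}\{Z\}$.

Fix a rescaled multiplier $\lambda>0$, scalings $\beta=\beta_\delta>0$ and $h=h_\delta>0$, and a nonempty compact convex set $X\subset\mathbb R^m_+$, which may depend on $\delta$. Define

$$Y(x)=\phi(\beta x,\xi)/h,\qquad F(x)=c^Tx+\lambda\,\mathrm{CVaR}\{Y(x)\},\qquad F^*=\min_XF,$$

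$$g(x,z)=c^Tx+\lambda z+\frac\lambda\delta\,\mathbb E(Y(x)-z)^+. \tag{1}$$

By Lemma 1, $F(x)=\min_zg(x,z)$. The original Lagrangian at the decision $\beta x$ and multiplier $\lambda\beta/h$ equals $\beta F(x)$, so the two have the same relative errors.

**Assumption 1** The vector $\xi$ is nonnegative and regularly varying with index $\alpha>2$. That is, $T(u)=\mathbb P(|\xi|>u)$ satisfies $T(tu)/T(u)\to t^{-\alpha}$ as $u\to\infty$, and the law of $\xi/|\xi|$ given $|\xi|>u$ converges weakly to that of some $\Theta$. Moreover, $\mathbb P(\Theta_i>0)>0$ for every $i$.

**Assumption 2** The function $\phi:\mathbb R^m\times\mathbb R^d\to\mathbb R$ is convex in $x$, and $\phi(x,\xi)$ is integrable for each $x$. There is a constant $D$ such that $\|x\|\le D$ and $|\mathrm{VaR}\{Y(x)\}|\le D$ for all $x\in X$.

The bounds in Assumption 2 are what the preconditioning is designed to achieve. We write $\nabla Y(x)$ for a measurable subgradient in $x$. We call $\phi$ *monotone convex* if, for each $x\ge0$, the function $\phi(x,\cdot)$ is nondecreasing and convex on $\mathbb R^d_+$. Both examples of SBZZ have this property.

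### 2.1 Portfolio Optimization

Here $c=-\mu$ for a vector $\mu$ of mean returns, and $\phi(x,\xi)=x^T\xi-1$. The scalings and domain are

$$h=1,\qquad \beta=1/\mathrm{CVaR}\{|\xi|\},\qquad X=\{x\ge0:\ \beta x_i\,\mathrm{CVaR}\{\xi_i\}\le1\text{ for all }i\}.$$

### 2.2 Salvage Fund

Here $c=\mathbf 1$ and $\phi(x,\xi)=\max_i\{\xi_i-(\Gamma x)_i-\gamma_i\}$. The vector $\gamma\ge0$ holds the bankruptcy thresholds, and $\Gamma$ is a nonnegative matrix determined by the payments between firms. The scalings are $\beta=h=\mathrm{CVaR}\{|\xi|\}$. For a budget constant $C_h$ large enough to make it nonempty, the domain is

$$X=\{x\in[0,C_h]^m:\ \beta(\Gamma x)_i\ge\gamma_i+\mathrm{CVaR}\{\xi_i\}\text{ for all }i\}.$$

## 3 SCALING LAWS AND A CONVEX SAFE SET

For a state $w=(x,z)\in X\times\mathbb R$, let $A(w)=\{Y(x)>z\}$ and $p(w)=\mathbb P(A(w))$.

**Definition 1** Fix $C\ge1$. A state is *safe* if $|z|\le D$ and $p(w)\le C\delta$. A *safe set* is a closed convex set of safe states that contains a minimizer of $g$ over $X\times\mathbb R$.

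Regular variation serves only to supply a radius $r=r_\delta$ and a constant $C$ such that, with $B=\{|\xi|>r\}$,

$$\min_i\mathbb P(\xi_i\ge r)>\delta,\qquad \mathbb P(B)\le C\delta,\qquad \mathbb E\big[|\xi|^2\,\mathbb I(B)\big]\le Cr^2\delta. \tag{2}$$

To obtain (2) from Assumption 1, let $q=\mathrm{VaR}\{|\xi|\}$. We use two standard facts (Resnick 1987, Chapter 0). First, $T(tq)\sim t^{-\alpha}\delta$ for each $t>0$. Second, by Karamata's theorem, for $j=1,2$,

$$\mathbb E\big[|\xi|^j\,\mathbb I(|\xi|>u)\big]\sim\frac{\alpha}{\alpha-j}\,u^jT(u).$$

In particular, $\mathrm{CVaR}\{|\xi|\}\sim\alpha q/(\alpha-1)$.

Choose $\theta\in(0,1)$ with $\mathbb P(\Theta_i>\theta)>\theta$ for all $i$, and put $r=\theta^2q$. The two facts give the last two bounds in (2). For small $\delta$, the portmanteau theorem gives

$$\mathbb P(\xi_i\ge r)\ge\mathbb P\big(|\xi|>\theta q,\ \xi_i/|\xi|>\theta\big)\ge\theta\,T(\theta q)\sim\theta^{1-\alpha}\delta.$$

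Since $\theta^{1-\alpha}>1$, the first bound follows.

We do not give a general procedure for computing $\delta_1$, but (2) can be checked directly in concrete models. If $\mathbb P(\xi_i>t)=t^{-\alpha}$ for $t\ge1$, the union bound gives $T(t)\le d^{1+\alpha}t^{-\alpha}$. Then (2) holds for every $\delta\in(0,1)$, with $r=\frac12\delta^{-1/\alpha}$ and $C=\frac{\alpha}{\alpha-2}d(2d)^\alpha$.

**Lemma 2** Suppose that $\xi\ge0$, that (2) and Assumption 2 hold, and that $\phi$ is monotone convex. Put $\ell(x)=\max_i\phi(\beta x,re_i)/h$. Then

$$W=\{(x,z):\ x\in X,\ |z|\le D,\ z\ge\ell(x)\} \tag{3}$$

is a safe set, and $A(w)\subset B$ for every $w\in W$.

*Proof.* Since $\ell$ is finite and convex, $W$ is closed and convex.

If $|\xi|\le r$, then $\xi$ lies coordinatewise below a convex combination of the points $re_i$, so $Y(x)\le\ell(x)$. Hence $A(w)\subset B$ and $p(w)\le C\delta$ on $W$.

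If $i$ attains the maximum in $\ell(x)$, then $\xi_i\ge r$ implies $Y(x)\ge\ell(x)$. This has probability greater than $\delta$, so $\mathrm{VaR}\{Y(x)\}\ge\ell(x)$. Thus $(x,\mathrm{VaR}\{Y(x)\})\in W$ for every $x\in X$. Taking $x$ to minimize $F$ gives a minimizer of $g$, by Lemma 1. ∎

In both running examples, $W$ is a polytope.

## 4 STOCHASTIC GRADIENT DESCENT PROCEDURES

At state $w$ the algorithm draws $\xi$ from a law $Q_w$ that depends measurably on $w$. The restriction of $\mathbb P$ to $A(w)$ is required to have a density $R$ with respect to $Q_w$.

**Assumption 3** There is a constant $M$ such that, at every state $w=(x,z)$,

$$\mathbb E_{Q_w}\Big[R^2\,\mathbb I(A(w))\big(1+\|\nabla Y(x)\|^2\big)\Big]\le M\max\{p(w),\delta\}^2.$$

For bounded gradients, this follows from bounded relative error, $\mathbb E_{Q_w}[R^2\mathbb I(A(w))]\le C_Ip(w)^2$, with $C_I$ uniform in the state. Section 5.3 explains why the gradient is included.

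**Assumption 4** The steps are $\eta_k=\eta_0k^{-\tau}$, with $\eta_0>0$ and $0\le\tau<1$.

**Assumption 5** There is a constant $v>0$ with $|F^*|\ge v$.

> **Algorithm 1:** Importance-sampled SGD on a closed convex set $V\subset X\times\mathbb R$
>
> Choose $w_0\in V$. For $k=1,\dots,n$:
>
> 1. Draw $\xi_k$ from $Q_{w_{k-1}}$.
> 2. Evaluate $H_k=(c,\lambda)+\frac{\lambda}{\delta}R\,\mathbb I(A)\,(\nabla Y,-1)$ at $w_{k-1}$ and $\xi_k$.
> 3. Set $w_k=(x_k,z_k)=\Pi_V(w_{k-1}-\eta_kH_k)$.
>
> Return $\hat x_n=\frac1n\sum_{k=1}^nx_k$.

The algorithm of SBZZ is the case $V=X\times\mathbb R$. Write $\mathcal E_n=(F(\hat x_n)-F^*)/|F^*|$ for the relative error.

**Theorem 1** Let Assumptions 2–5 hold, and set

$$G^2=2\|c\|^2+2\lambda^2(1+MC^2),\qquad K=\frac1v\left(\frac{8D^2}{\eta_0}+\frac{G^2\eta_0}{2(1-\tau)}\right).$$

The following hold for all $\delta<\delta_1$ and $n\ge1$.

(a) If $V$ is a safe set, then
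$$\mathbb E\,\mathcal E_n\le Kn^{-\min(\tau,1-\tau)}.$$
In particular, this holds with $V=W$ from (3) when Assumption 1 holds and $\phi$ is monotone convex.

(b) If $V=X\times\mathbb R$, then
$$\mathbb E\big[\mathcal E_n\,\mathbb I(w_0,\dots,w_n\text{ are safe})\big]\le Kn^{-\min(\tau,1-\tau)}.$$

*Proof.* The vector $\mathbb I(Y>z)(\nabla Y,-1)$ is a subgradient of $(Y(x)-z)^+$. So, given the past, $H_{k+1}$ has as its mean a subgradient of $g$ at $w_k$. If $p(w_k)\le C\delta$, Assumption 3 bounds its conditional second moment by $G^2$. Projection is nonexpansive, so for such $w_k$ and every $w\in V$,

$$\mathbb E\big[\|w_{k+1}-w\|^2\mid w_0,\dots,w_k\big]\le\|w_k-w\|^2-2\eta_{k+1}\big(g(w_k)-g(w)\big)+\eta_{k+1}^2G^2. \tag{4}$$

In both cases $V$ contains a minimizer $w^*$ of $g$ with $|z^*|\le D$. Let $I_k$ be the indicator that $w_0,\dots,w_k$ are safe; in case (a), $I_k=1$. Put $a_k=\mathbb E[I_k\|w_k-w^*\|^2]$, so that $a_k\le8D^2$.

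Take $w=w^*$ in (4), multiply by $I_k/\eta_{k+1}$, use $I_{k+1}\le I_k$, and sum. Since $1/\eta_k$ is nondecreasing,

$$2\sum_{k=1}^n\mathbb E\big[I_k(g(w_k)-F^*)\big]\le\sum_{k=1}^n\Big(\frac{a_k-a_{k+1}}{\eta_{k+1}}+G^2\eta_{k+1}\Big)\le\frac{\max_{k\le n}a_k}{\eta_{n+1}}+\frac{G^2\eta_0n^{1-\tau}}{1-\tau}. \tag{5}$$

By convexity and $F(x_k)\le g(w_k)$, the left side is at least $2n\,\mathbb E[I_n(F(\hat x_n)-F^*)]$. Divide by $2n|F^*|$ and use $1/\eta_{n+1}\le2n^\tau/\eta_0$. The last sentence of (a) is Lemma 2. ∎

In (b), one may drop the requirement $|z_k|\le D$ if $w_0$ is bounded uniformly in $\delta$. Then (4) gives $a_k\le a_0+G^2\sum_{j\le k}\eta_j^2$. Inserting this in (5) yields the same exponent with another constant, and an extra factor $1+\log n$ only at $\tau=1/2$. So for $\tau<1/2$, under Assumptions 2–5, the printed rate holds on the event that $p(w_k)\le C\delta$ for all $k\le n$. The sketch of SBZZ takes this event for granted.

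### 4.1 Application to the Running Examples

We first exhibit a sampler that satisfies Assumption 3. On $W$ it equals $\mathbb P(\cdot\mid B)$, so it does not depend on the state. We count draws and do not address the cost of generating them.

**Lemma 3** Suppose that (2) holds and $\|\nabla Y(x)\|\le L(1+|\xi|/r)$ on $X$. Then $Q_w=\mathbb P(\cdot\mid A(w)\cup B)$ satisfies Assumption 3.

*Proof.* Let $S=A(w)\cup B$, so that $R=\mathbb P(S)\le p(w)+C\delta$ on $A(w)$. We have $\|\nabla Y\|\le2L$ off $B$, and $\|\nabla Y\|\le2L|\xi|/r$ on $B$. By (2), the left side in Assumption 3 is at most

$$\mathbb P(S)\,\mathbb E\big[(1+\|\nabla Y\|^2)\,\mathbb I(S)\big]\le(1+4L^2)\big(p(w)+C\delta\big)^2.\qquad∎$$

**Corollary 1** Let Assumptions 1 and 4 hold, and use the set (3) with the sampler of Lemma 3. For the portfolio problem, the bound in Theorem 1(a) holds for each $\lambda>0$. For the salvage fund it holds whenever Assumption 5 does. This is the case, in particular, if $F^*>0$ for all $\lambda>0$, as SBZZ assume.

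*Proof.* For the portfolio, $\mathrm{CVaR}\{\xi_i\}\ge r$ and $\beta r$ has a positive limit, so $X$ is uniformly bounded. We have $-1\le Y(x)\le\beta\|x\||\xi|-1$ and $\beta q\le1$, which gives Assumption 2. Also $\|\nabla Y\|\le\beta|\xi|\le|\xi|/r$. Finally, $F^*\le F(0)=-\lambda$, so Assumption 5 holds with $v=\lambda$. This negative value is the reason we divide by $|F^*|$.

For the salvage fund, $-\gamma_1/\beta-(\Gamma x)_1\le Y(x)\le|\xi|/\beta$ and $\beta\ge q\to\infty$, which gives Assumption 2. The subgradient can be taken to be a row of $-\Gamma$, so it is bounded.

Suppose that $F^*>0$ for all $\lambda$. Letting $\lambda\to\infty$ shows that $\mathrm{CVaR}\{Y(x)\}\ge0$ on $X$, so $F^*\ge\min_X|x|$. Subadditivity of CVaR gives $\mathbf 1^T\Gamma x\ge1$ on $X$, so this minimum is bounded away from zero. ∎

For the salvage fund, a safe set exists even if some $\Theta_i$ vanishes. In (3), use instead

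$$\ell(x)=\max_i\big\{(\mathrm{VaR}\{\xi_i\}-\gamma_i)/\beta-(\Gamma x)_i\big\}.$$

Then $\mathrm{VaR}\{Y(x)\}\ge\ell(x)$ by monotonicity, and $z\ge\ell(x)$ implies $p(w)\le d\delta$ by the union bound.

## 5 COUNTEREXAMPLES

Throughout this section $\xi$ is scalar, with $\mathbb P(\xi>t)=t^{-3}$ for $t\ge1$. Sections 5.1 and 5.2 use a salvage fund with one firm:

$$c=1,\qquad\phi(x,\xi)=\xi-x,\qquad h=\mathrm{CVaR}\{\xi\}=\tfrac32\delta^{-1/3}.$$

The sampler there is the defensive mixture $Q_w=\frac12\mathbb P+\frac12\mathbb P(\cdot\mid A(w))$ (Hesterberg 1995). On $A(w)$ it has $R=2p/(1+p)\le2p$. Its relative error is therefore bounded uniformly in the state, and Assumption 3 holds with $M=4$.

### 5.1 Failure of the Unprojected Algorithm

Take $\beta=h$, $X=[b-1,b]$ and $\lambda=1+1/b$, where $b\in\{1,2\}$. Then

$$F(x)=x+\lambda(1-x),\qquad F^*=1/b,\qquad \mathcal E_n=b-\hat x_n.$$

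Our Assumptions 1–5 hold in both cases. For $b=1$ the optimal value is positive for every multiplier, so every hypothesis of Theorem 1 of SBZZ holds literally. For $b=2$, the set $X$ is their own salvage-fund domain with $C_h=2$.

**Proposition 1** Let $V=X\times\mathbb R$, and fix any $w_0\in V$, $\eta_0>0$ and $\tau\in[0,1)$. There are integers $N,N'$ such that

$$\liminf_{\delta\to0}\mathbb P(\mathcal E_n\ge1/2)\ge2^{-N}\qquad\text{for all }n\ge2N'.$$

If $x_0+z_0\le0$, one may take $N=0$.

*Proof.* With $J_k=R\,\mathbb I(A)/\delta$, the updates are

$$x_k=\Pi_X\big(x_{k-1}-\eta_k(1-\lambda J_k)\big),\qquad z_k=z_{k-1}-\eta_k\lambda(1-J_k).$$

Consider the path on which every draw misses $A$, so that $J_k=0$. It does not depend on $\delta$, and along it $z_k\to-\infty$. Let $N$ be its first index with $x_N+z_N\le0$. At each earlier state $p\to0$ as $\delta\to0$, and a miss has probability $(1-p)/2$. So the first $N$ draws all miss with probability tending to $2^{-N}$.

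On that event, $p(w_N)=1$ and $J_{N+1}=1/\delta$. Thus $z$ jumps up by $\eta_{N+1}\lambda(1/\delta-1)$, and afterwards it falls by at most $\lambda\eta_k$ per step. Fix $n$. For all small $\delta$, whatever the later draws, $x_k+z_k\ge2$ for $N<k\le n$. At these states

$$p/\delta=\big(\tfrac32(x+z)\big)^{-3}\le1/27,$$

so the next step has $J\le2/27$ and $1-\lambda J>1/2$. Hence $x_k\le\max\{b-1,\ x_{k-1}-\eta_k/2\}$ for $N+2\le k\le n$.

Choose $N'$ with $\sum_{k=N+2}^{N'}\eta_k\ge2$. Then $x_k=b-1$ for $N'\le k\le n$, which gives $\mathcal E_n\ge1/2$ when $n\ge2N'$. ∎

Consequently, no error bound that tends to zero in $n$ uniformly in $\delta$ can hold here, whether almost surely, in expectation, or in probability. This is so even when the algorithm starts at the optimum.

### 5.2 Sharpness of the Exponent

Now take $\beta=(1-\delta)h$, $X=[0,1]$, $\lambda=1$ and $\delta\le1/4$. Then

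$$F(x)=1+\delta x,\qquad \mathcal E_n=\delta\hat x_n,\qquad \mathrm{VaR}\{Y(x)\}=\tfrac23-(1-\delta)x.$$

Assumptions 1–5 hold with $D=v=1$. Use the set (3) with $r=h/3$, so that $\ell(x)=\frac13-(1-\delta)x$. Start at $w_0=(1,-\frac13)\in W$.

**Proposition 2** Let $1/2<\tau<1$, and let $\eta_0$ be so small that $G^2\sum_{k\ge1}\eta_k^2\le1/8$. For every $\delta_1\in(0,1/4]$ and all large $n$,

$$\sup_{\delta<\delta_1}\mathbb E\,\mathcal E_n\ge\frac{1-\tau}{64\eta_0}\,n^{\tau-1}.$$

*Proof.* Let $S_n=\sum_{k\le n}\eta_k$ and $\delta=1/(32S_n)$, which is below $\delta_1$ for large $n$. Apply (4) with $w=(1,\delta-\frac13)\in W$. Since $g(w)=F(1)=F^*+\delta$, we have $g(w_k)-g(w)\ge-\delta$. So for $k\le n$,

$$\mathbb E(1-x_k)^2\le\delta^2+2\delta S_n+G^2\sum_{j\ge1}\eta_j^2\le\tfrac14.$$

Thus $\mathbb Ex_k\ge1/2$ and $\mathbb E\,\mathcal E_n\ge\delta/2$. It remains to note that $S_n\le\eta_0n^{1-\tau}/(1-\tau)$. ∎

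### 5.3 The Gradient in Assumption 3

Inequality (12) of SBZZ bounds the second moment of the gradient estimator using only the relative error for the event $A$. This step fails for unbounded gradients.

In a portfolio with one asset, consider a state with $A=\{\xi>t\}$ and $t\ge1$. Sample from the density $4t^4u^{-5}$ on $(t,\infty)$. Then $R=3p\xi/(4t)$ and $\mathbb E_Q R^2=9p^2/8$, so the relative error is bounded. However, $\mathbb E_Q[R^2\|\nabla Y\|^2]$ is a positive multiple of $\mathbb E[\xi^3\mathbb I(\xi>t)]=\infty$.

## 6 CONCLUSION AND DISCUSSION

The guarantee stated by SBZZ fails because one visit to a state that is not rare can send the quantile variable a distance of order $1/\delta$. Under Assumptions 1–5, and for monotone convex losses, $d$ convex constraints and a bound on $|z|$ prevent this without excluding the optimum. The standard subgradient recursion then gives an expected relative error of order $n^{-\min(\tau,1-\tau)}$, uniformly in $\delta$. The best exponent in this bound comes from $\tau=1/2$.

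Like the original theorem, our result concerns a fixed multiplier. We have not analyzed the outer ascent on $\lambda$, nor constructed safe sets for general convex losses.
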